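\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{\sc Theorem}
\newtheorem{Proposition}[Theorem]{\sc Proposition}
\newtheorem{Lemma}[Theorem]{\sc Lemma}
\newtheorem{Corollary}[Theorem]{\sc Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\step}[2]{\medskip\noindent{\rm #1)} {\it #2}}

\begin{document}

\title{\bf Convergence and Nonconvergence of Optimal Pairs for a Heat Transfer Problem with Unilateral Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\small{\bf Abstract.}
We consider a distributed optimal control problem $\cQ$ for an obstacle problem in a smooth bounded domain of $\R^2$ or $\R^3$. The temperature is prescribed on a part $\Gamma_2$ of the boundary and the outward heat flux $q$ on a part $\Gamma_3$. Replacing the condition on $\Gamma_2$ by a heat transfer condition with coefficient $1/\lambda$ gives a problem $\cQ_\lambda$, whose optimal pairs are known to converge along subsequences as $\lambda\to0$. We ask when the subsequence can be dispensed with, the cost functional being fixed. If $q\le0$, the optimal pair is unique for every target and the whole sequence converges. Conversely, suppose that $\Gamma_3$ is relatively open and that $q$ is smooth, bounded and positive somewhere. Then $\cQ$ has exactly two solutions for some smooth target. Suppose also that $\Gamma_2$ is a union of boundary components on which the prescribed temperature is smooth and positive. Then, given any sequence $\lambda_n\to0$, this target can be chosen so that every sequence of optimal pairs of $\cQ_{\lambda_n}$ has both solutions as cluster points. No symmetry of the data and no condition on the positive weights in the cost are needed.}

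\section{Introduction}\label{s1}

Optimal control problems for variational inequalities arise when one wishes to steer a process subject to a one-sided restriction, such as a lower bound on a temperature. Their theory goes back to \cite{Ba,Mig,MP}. These problems are in general nonconvex, so approximation theorems for them are usually stated for a subsequence of optimal pairs. In this paper we determine, for a model in heat transfer, when the passage to a subsequence is really needed.

The framework is the following. The set $\Omega\subset\R^d$, $d\in\{2,3\}$, is bounded, open and connected. Its boundary $\Gamma$ is of class $C^\infty$, has outward normal $\nu$, and is divided into disjoint measurable parts $\Gamma_1,\Gamma_2,\Gamma_3$, with $meas\,(\Gamma_1)>0$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and the norm of $L^2(\Omega)$. Given a temperature $b$ on $\Gamma_2$ and a flux $q$ on $\Gamma_3$, we set
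\[
V=\{v\in H^1(\Omega): v=0\ \mbox{on}\ \Gamma_1\},\quad
\widetilde K=\{v\in V: v\ge0\},\quad K=\{v\in\widetilde K: v=b\ \mbox{on}\ \Gamma_2\},
\]
\[
\langle A_0u,v\rangle=\int_\Omega\nabla u\cdot\nabla v+\int_{\Gamma_3}qv,\qquad
\langle A_\lambda u,v\rangle=\langle A_0u,v\rangle+\frac1\lambda\int_{\Gamma_2}(u-b)v\quad(\lambda>0).
\]
For a heat source $f\in L^2(\Omega)$ we consider two state problems.

\medskip\noindent{\bf Problem} $\cP$. {\it Find $u\in K$ such that $\langle A_0u,v-u\rangle\ge(f,v-u)$ for all $v\in K$.}

\medskip\noindent{\bf Problem} $\cP_\lambda$. {\it Find $u\in\widetilde K$ such that $\langle A_\lambda u,v-u\rangle\ge(f,v-u)$ for all $v\in\widetilde K$.}

\medskip
Here $1/\lambda$ is the heat transfer coefficient on $\Gamma_2$. For weights $\omega,\delta>0$ and a target $\phi\in L^2(\Omega)$, the cost is
\[
\cL(u,f)=\omega\|u-\phi\|^2+\delta\|f\|^2 .
\]

\noindent{\bf Problem} $\cQ$. {\it Minimize $\cL(u,f)$ over the pairs $(u,f)$ such that $u$ solves $\cP$.}

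\medskip\noindent{\bf Problem} $\cQ_\lambda$. {\it Minimize $\cL(u,f)$ over the pairs $(u,f)$ such that $u$ solves $\cP_\lambda$.}

\medskip
Boukrouche and Tarzia \cite{BT} studied a version of these problems with $\phi=0$ and proved uniqueness and convergence of the optimal pairs. Sofonea and Tarzia \cite{ST} treated arbitrary targets by means of an abstract penalty theorem for quasivariational inequalities. They obtained convergence of a subsequence in general, and convergence of the whole sequence when $\phi=0$.

Several results on uniqueness are available for related problems. With homogeneous Dirichlet conditions, Christof and Wachsmuth \cite{CW} rewrote the control of the obstacle problem as a state constrained problem and obtained uniqueness for every target when the obstacle is subharmonic. Pighin \cite{Pi} gave examples of nonuniqueness for semilinear equations. Christof and Hafemeyer \cite{CH} proved that a weakly continuous, non-affine state map always leads to nonuniqueness and instability, provided that both a desired state and a desired control may be varied. They point out that this can fail when the desired control is fixed at zero, as it is here.

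These results leave the following question. {\it If all the data and the cost are fixed, and only the heat transfer coefficient tends to infinity, must the optimal heat source have a limit?} Nonuniqueness for $\cQ$ would not settle the matter, since one might expect the penalty to select one of the solutions.

We answer this question in three stages. First, if $q\le0$, then uniqueness and convergence of the whole sequence hold for every target (Theorem \ref{t1}). This is an adaptation of the idea of \cite{CW}. Second, if $q$ is positive somewhere and satisfies the regularity assumption (\ref{H1}) below, then $\cQ$ has exactly two solutions for some smooth target (Theorem \ref{t2}). Third, under the further assumption (\ref{H2}) on $\Gamma_2$ and $b$, the target can be chosen so that the optimal pairs pass from one solution to the other infinitely often as $\lambda\to0$ (Theorem \ref{t3}). This is our main result. Under these assumptions, therefore, the optimal pairs converge for every target if and only if $q\le0$. The phenomenon resembles the chaotic dependence of Gibbs measures on a vanishing temperature \cite{ER}. We know of no earlier example of it for Problems $\cQ_\lambda$.

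The paper is organized as follows. Section \ref{s2} lists the assumptions and recalls the result of \cite{ST}. In Section \ref{s3} we eliminate the control and treat the case $q\le0$. In Section \ref{s4} we construct a target with two optimal states, at each of which the cost grows quadratically. In Section \ref{s5} we make their penalized costs agree to first order in $\lambda$, and then make the second order terms overtake each other infinitely often. We end with the physical interpretation.

\section{Problem statement and preliminaries}\label{s2}

Throughout the paper we assume, as in \cite{ST}, that
\begin{equation}\label{H0}
b\in L^2(\Gamma_2),\qquad q\in L^2(\Gamma_3),\qquad K\ne\emptyset,\qquad \omega>0,\qquad\delta>0 .
\end{equation}
In particular, $b\ge0$. In Sections \ref{s4} and \ref{s5} we also use the following conditions.
\begin{align}
&\Gamma_3\ \mbox{is relatively open in}\ \Gamma,\qquad q\in C^\infty(\Gamma_3)\cap L^\infty(\Gamma_3).\label{H1}\\
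&\Gamma_2\ \mbox{is a nonempty union of components of}\ \Gamma,\qquad b\in C^\infty(\Gamma_2),\quad b>0.\label{H2}
\end{align}
For instance, $\Omega$ may be an annulus, $\Gamma_2$ its inner circle, $\Gamma_3$ an open half of the outer circle, and $b>0$, $q$ constants.

We use the following case of \cite[Theorem 8]{ST}.

\begin{Theorem}\label{t0}
Problems $\cP$ and $\cP_\lambda$ have unique solutions, denoted $S_0f$ and $S_\lambda f$, and $S_\lambda f\to S_0f$ in $V$ as $\lambda\to0$. Problems $\cQ$ and $\cQ_\lambda$ have solutions. If $\lambda_n\to0$ and $(u_n,f_n)$ solves $\cQ_{\lambda_n}$, then, along a subsequence, $u_n\to u^*$ in $V$ and $f_n\rightharpoonup f^*$ in $L^2(\Omega)$, where $(u^*,f^*)$ solves $\cQ$.
\end{Theorem}

The last convergence is in fact strong. Indeed, $\cL(u_n,f_n)\le\cL(S_{\lambda_n}f^*,f^*)$ gives $\limsup\|f_n\|\le\|f^*\|$.

We write $\cQ_0=\cQ$, $V_0=\{v\in V:v=0\ \mbox{on}\ \Gamma_2\}$ and $V_\lambda=V$ for $\lambda>0$. We also set
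\[
a(u,v)=\omega(u,v)+\delta(\Delta u,\Delta v),\qquad a(u)=a(u,u),\qquad L=\delta\Delta^2+\omega,
\]
\[
J_\phi(u)=a(u)-2\omega(\phi,u).
\]
We use standard local elliptic estimates, the embedding of $H^2$ into H\"older functions for $d\le3$, and the analyticity of the solutions of $Lw=0$. The letter $C$ denotes positive constants which may change from line to line.

\section{A convergence result}\label{s3}

For $\lambda\ge0$, let $\cW_\lambda$ be the set of $u\in V$ such that $\Delta u\in L^2(\Omega)$, $u=b$ on $\Gamma_2$ if $\lambda=0$, and there exists $\xi\in L^2(\Gamma_3)$ with
\begin{equation}\label{W}
\langle A_\lambda u,v\rangle+(\Delta u,v)=\int_{\Gamma_3}\xi v\quad\forall\,v\in V_\lambda,\qquad 0\le\xi\le q^+,\qquad \xi u=0 .
\end{equation}
Thus $\xi=\partial_\nu u+q$ is a reaction concentrated on $\Gamma_3$.

\begin{Proposition}\label{p1}
Let $\lambda\ge0$. A pair $(u,f)$ solves $\cQ_\lambda$ if and only if $f=-\Delta u$ and $u$ minimizes $J_\phi$ on $\{u\in\cW_\lambda:u\ge0\}$.
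\end{Proposition}

\noindent{\it Proof.} Let $u=S_\lambda f$ and $\Pi(v)=\langle A_\lambda u,v\rangle-(f,v)$ for $v\in V_\lambda$. Then $\Pi(v)\ge0$ for $v\ge0$. We first derive a bound of Lewy--Stampacchia type, cf.\ \cite{Tr}. Let $v\in V_\lambda$ be bounded and nonnegative, and let $\theta=\min(u/\varepsilon,1)$. The functions $u\pm tv\theta$ are admissible for small $t$, so $\Pi(v)=\Pi(v(1-\theta))$. We use
\[
\nabla u\cdot\nabla(v(1-\theta))\le(1-\theta)\nabla u\cdot\nabla v
\]
and $b\ge0$, let $\varepsilon\to0$, and then remove the bound on $v$ by truncation. This gives
\[
\Pi(v)\le\Pi(v^+)\le\int_{\Omega\cap\{u=0\}}f^-v^++\int_{\Gamma_3\cap\{u=0\}}q^+v^+\qquad\forall\,v\in V_\lambda .
\]
By the Hahn--Banach theorem in $L^2(\Omega)\times L^2(\Gamma_3)$, we have $\Pi(v)=(\eta,v)+\int_{\Gamma_3}\xi v$, where $0\le\eta\le f^-$, $0\le\xi\le q^+$, and both functions vanish where $u>0$. Hence $u\in\cW_\lambda$ and $-\Delta u=f+\eta$. Since $u\in H^2_{loc}(\Omega)$, we have $\Delta u=0$ a.e.\ on $\{u=0\}$. Therefore $-\Delta u=f\,1_{\{u>0\}}$, and $\|f\|>\|\Delta u\|$ unless $f=-\Delta u$.

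Conversely, if $u\in\cW_\lambda$ and $u\ge0$, then (\ref{W}) shows that $u=S_\lambda(-\Delta u)$. Since $\cL(u,-\Delta u)=J_\phi(u)+\omega\|\phi\|^2$, the result follows. \hfill$\Box$

\begin{Theorem}\label{t1}
Assume $(\ref{H0})$ and $q\le0$ a.e.\ on $\Gamma_3$. Then, for all $\phi\in L^2(\Omega)$ and $\lambda\ge0$, Problem $\cQ_\lambda$ has a unique solution. As $\lambda\to0$, it converges in $V\times L^2(\Omega)$ to the solution of $\cQ$.
\end{Theorem}

\noindent{\it Proof.} Here $\xi=0$ in (\ref{W}), so $\cW_\lambda$ is an affine space. Uniqueness follows from Proposition \ref{p1} and the strict convexity of $J_\phi$. Convergence then follows from Theorem \ref{t0} and the remark after it. \hfill$\Box$

\section{A nonuniqueness result}\label{s4}

Our main result in this section is the following.

\begin{Theorem}\label{t2}
Assume $(\ref{H0})$, $(\ref{H1})$ and $q(x_0)>0$ for some $x_0\in\Gamma_3$. Then there exists $\phi\in C^\infty(\overline\Omega)$ such that Problem $\cQ$ has exactly two solutions.
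\end{Theorem}

We prove a more precise statement, which is needed in Section \ref{s5}. Put $\Gamma_0=\Gamma_2$ if (\ref{H2}) holds, and $\Gamma_0=\emptyset$ otherwise. For an open set $O\subset\Omega$ let
\[
H(O)=\{v\in H^2(\Omega)\cap H^1_0(\Omega):v=0\ \mbox{in}\ \Omega\setminus O\}.
\]
The next lemma allows us to move the obstacle by changing only the target.

\begin{Lemma}\label{l1}
Let $\beta\in C^\infty(\overline\Omega)$. Assume either that $\beta\in C_c^\infty(\Omega)$ and $\lambda\ge0$, or that $\lambda=0$, $\beta$ vanishes near $\Gamma\setminus\Gamma_0$ and $\beta=\Delta\beta=0$ on $\Gamma_0$. Then $\cW_\lambda+\beta=\cW_\lambda$, and $J_{\phi+L\beta/\omega}(u+\beta)-J_\phi(u)$ is constant on $\cW_\lambda$.
\end{Lemma}

\noindent{\it Proof.} The first assertion follows from (\ref{W}). Up to a constant, the difference of the costs is twice
\[
a(u,\beta)-(u,L\beta)=\delta\int_{\Gamma_0}(\partial_\nu u\,\Delta\beta-u\,\partial_\nu\Delta\beta),
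\]
which does not depend on $u$ in either case. \hfill$\Box$

\medskip
In particular, for $\psi\in C_c^\infty(\Omega)$, the optimal states of $\cQ_\lambda$ with target $\phi-L\psi/\omega$ are the functions $u-\psi$, where $u$ minimizes $J_\phi$ on $\{u\in\cW_\lambda:u\ge\psi\}$.

\begin{Proposition}\label{p2}
Under the assumptions of Theorem $\ref{t2}$, there exist $\phi\in C^\infty(\overline\Omega)$, a smooth connected open set $O\subset\Omega$ which contains a collar of $\Gamma_0$ and satisfies $\overline O\cap\Gamma=\Gamma_0$, sets $\cB_1,\cB_2$, functions $u_i\in\cB_i$ and a constant $c>0$ such that, for $i=1,2$:

\smallskip
{\rm a)} $\cB_1\cup\cB_2=\{u\in\cW_0:u\ge0\ \mbox{in}\ \Omega\setminus O\}$ and $\cB_i+H(O)=\cB_i$.

\smallskip
{\rm b)} $u_i$ is smooth and positive on $\overline O$, $Lu_i=\omega\phi$ in $O$ and $\Delta u_i=0$ on $\Gamma_0$. The function $u_1-u_2$ takes both signs in $O$.

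\smallskip
{\rm c)} $J_\phi(u_1)=J_\phi(u_2)=:J^*$. For $u\in\cB_i\setminus\{u_i\}$ one has $J_\phi(u)>J^*$ and
\[
J_\phi(u)\ge J^*+c\,\|u-u_i\|^2_{H^2(O)} .
\]
\end{Proposition}

By Proposition \ref{p1}, the optimal states for this target are exactly $u_1$ and $u_2$. Thus Proposition \ref{p2} implies Theorem \ref{t2}.

\medskip\noindent{\it Proof.} Let $z\in V$ satisfy $z=b$ on $\Gamma_2$ and $\langle A_0z,v\rangle=0$ for all $v\in V_0$. For $(f,\xi)\in L^2(\Omega)\times L^2(\Gamma_3)$, define $N(f,\xi)\in V_0$ by
\[
\int_\Omega\nabla N(f,\xi)\cdot\nabla v=(f,v)+\int_{\Gamma_3}\xi v\qquad\forall\,v\in V_0 .
\]
The operator $N$ is compact, and it is injective because $\Gamma_3$ is relatively open. Each $u\in\cW_0$ equals $z+N(-\Delta u,\xi)$ for a unique $\xi=\xi(u)$. Since $0\le\xi\le q^+\in L^\infty(\Gamma_3)$, local H\"older estimates give the following property.

\begin{quote}
(C) A sequence in $\cW_0$ on which $a$ is bounded has a subsequence which converges to an element of $\cW_0$. The convergence is strong in $V$, uniform near $x_0$ and uniform on compact subsets of $\Omega\cup\Gamma_0$. The Laplacians and the reactions $\xi$ converge weakly in $L^2$.
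\end{quote}

The space $H=N(L^2(\Omega)\times\{0\})$ is a Hilbert space for $a$, and $z+H\subset\cW_0$. Evaluation at $x_0$ is a nonzero continuous functional on $H$. The rest of the proof has five steps.

\step{i}{A function which changes sign.} We claim that there exist $D\in H$, disjoint sets $Z_1,Z_2\subset\Omega$, each a finite union of disjoint closed balls, and nonzero functions $0\le\mu_i\in C_c^\infty({\rm int}\,Z_i)$ such that
\begin{gather}
D(x_0)>0,\qquad D<0\ \mbox{on}\ Z_1,\qquad D>0\ \mbox{on}\ Z_2,\label{D1}\\
a(D,w)=w(x_0)+(\mu_1-\mu_2,w)\qquad\forall\,w\in H.\label{D2}
\end{gather}

Fix a ball $B=B(x_1,\rho)$ with $\overline B\subset\Omega$. For a finite measure $m\ge0$ on $\overline B$, let $D_m\in H$ solve
\[
a(D_m,w)+\int D_mw\,dm=w(x_0)\qquad\forall\,w\in H.
\]
Then $D_m\neq0$, and the choice $w=D_m$ gives $D_m(x_0)>0$. The function $w_0=((\rho^2-|x-x_1|^2)^+)^5$ satisfies $Lw_0>0$ at the points of $B$ close to $\partial B$. Hence $Lw_0+Mw_0>0$ in $B$ for some $M>0$. For $m=M\,dx|_B$ we obtain
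\[
\int_BD_m(Lw_0+Mw_0)=0.
\]
If $D_m$ did not take both signs in $B$, it would vanish there. It would then solve $LD_m=0$ in $\Omega$, and would vanish identically by analyticity. So $D_m$ takes both signs in $B$.

We approximate this measure weakly by finite positive combinations of Dirac masses. The corresponding solutions converge uniformly on $\overline B$, since the restriction map $H\to C(\overline B)$ is compact. Thus there is $m=\sum m_j\delta_{y_j}$ such that $D_m$ is positive at one atom and negative at another. In the resulting identity
\[
a(D_m,w)=w(x_0)-\sum_j m_jD_m(y_j)\,w(y_j)
\]
we discard the terms with $D_m(y_j)=0$ and mollify the other point masses, keeping their coefficients. The solution $D$ of the new equation is arbitrarily close to $D_m$ in $H$. This proves the claim.

\step{ii}{Two model states.} Let $\varrho\in C^\infty(\overline\Omega)$ be positive in $\Omega$ and equal to ${\rm dist}(\cdot,\Gamma)$ near $\Gamma$, and let $\bar q=\|q\|_\infty$. If $f\ge\bar q\|\Delta\varrho\|_\infty$, then $y=z+N(f,0)-\bar q\varrho$ satisfies
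\[
\int_\Omega\nabla y\cdot\nabla v=(f+\bar q\Delta\varrho,v)+\int_{\Gamma_3}(\bar q-q)v\ge0\qquad\mbox{for}\ 0\le v\in V_0.
\]
Taking $v=y^-$ gives $y\ge0$. Hence $U=z+N(\bar q\|\Delta\varrho\|_\infty+|\Delta D|,0)$ satisfies $U\ge\bar q\varrho$ and $U+D\ge\bar q\varrho$.

We extend $q$ smoothly to a neighborhood of $x_0$ in which $q>0$ and $D>0$, and which meets $\Gamma$ only in $\Gamma_3$. Let $0\le\chi\le1$ be a smooth function supported there, equal to $1$ near $x_0$, with $\partial_\nu\chi=0$. Set
\[
U_2=(1-\chi)U+\chi q\varrho,\qquad U_1=U_2+D .
\]
Both functions belong to $z+H$ and are positive in $\Omega\cup\Gamma_0$. Moreover, $U_2=q\varrho$ near $x_0$.

Let $\chi_n(x)=\theta(-\frac1n\log|x-x_0|)$, where $\theta$ is smooth and nondecreasing, $\theta=0$ on $(-\infty,1]$ and $\theta=1$ on $[2,\infty)$. Then $\chi_n=1$ on $\Sigma_n=\Gamma\cap\overline{B(x_0,e^{-2n})}$, and
\[
\int_\Omega\big(\chi_n^2+|\nabla\chi_n|^2+|x-x_0|^2|\Delta\chi_n|^2\big)\le\frac Cn .
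\]
For large $n$ it follows that $U_2^n=(1-\chi_n)U_2$ is a nonnegative element of $\cW_0$, and
\begin{equation}\label{rec}
\xi(U_2^n)=\chi_nq,\qquad a(U_2^n-U_2)\to0,\qquad n\int_{\Gamma_3}\xi(U_2^n)\to0 .
\end{equation}

\step{iii}{A cost which rewards contact near $x_0$.} Let $\Omega_r=\{x\in\Omega:{\rm dist}(x,\Gamma\setminus\Gamma_0)>r\}$. We fix $r$ so small that $\Omega_{3r}$ is smooth and connected and contains $Z_1\cup Z_2$ and a collar of $\Gamma_0$. Put
\[
\cA=\{u\in\cW_0:u\ge0\ \mbox{in}\ \Omega\setminus\Omega_r\},
\]
\[
\cA_1^n=\{u\in\cA:\xi(u)=0\ \mbox{on}\ \Sigma_n\},\qquad \cA_2^n=\{u\in\cA:\min_{\Sigma_n}u=0\}.
\]
Since $\xi u=0$, these two sets cover $\cA$. They are closed for the convergence in (C) and invariant under addition of elements of $H(\Omega_r)$.

Let $\gamma=a(D)-2(\mu_1,D)$, which is positive by (\ref{D1}), and define
\[
I^n(u)=a(u-U_1)+2(\mu_1,u-U_1)+n\int_{\Gamma_3}\xi(u)-\gamma\,\frac{\int_{\Sigma_n}\xi(u)}{\int_{\Sigma_n}q},
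\]
\[
I_i^n(u)=I^n(u)-2(\mu_i,u-U_i),\qquad e(w)=a(D,w)-(\mu_1-\mu_2,w).
\]
Expanding the square and using $\xi\le q$ on $\Sigma_n$, we find
\begin{align}
I_1^n(u)&\ge a(u-U_1)&&\mbox{on}\ \cA_1^n,\label{I1}\\
I_2^n(u)&\ge a(u-U_2)-2e(u-U_2)+n\int_{\Gamma_3}\xi(u)&&\mbox{on}\ \cA_2^n.\label{I2}
\end{align}
Equality holds at $U_1$ and at $U_2^n$, respectively. Thus $I_1^n(U_1)=0$ and, by (\ref{rec}), $I_2^n(U_2^n)\to0$.

The difference $I^n(u)-a(u)$ is a continuous affine function of $(-\Delta u,\xi(u))$. Since $N$ is injective, the functionals $(\varphi,N(\cdot))$ with $\varphi\in C_c^\infty(\Omega)$ are dense in the dual of $L^2(\Omega)\times L^2(\Gamma_3)$. So there exist $\phi_n\in C_c^\infty(\Omega)$ and $c_n\in\R$ such that
\begin{equation}\label{app}
|J_{\phi_n}(u)+c_n-I^n(u)|\le\frac1n\,(1+a(u))\qquad\forall\,u\in\cW_0 .
\end{equation}

Choose $\zeta\in C_c^\infty(\Omega_r\cup\Gamma_0)$ equal to $1$ on $\Omega_{2r}$, and let
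\[
(\cM v)(x)=\zeta(x)^2v(x)+\int_\Omega e^{-|x-y|^2}v(y)\,dy .
\]
This operator is bounded and symmetric on $L^2(\Omega)$. The Gaussian kernel is strictly positive definite, so $(\cM v,v)>\|\zeta v\|^2$ for $v\ne0$. For large $n$, (C) shows that the functional
\begin{equation}\label{joint}
\sum_{i=1}^2\big[J_{\phi_n}(v_i)+c_n-2(\mu_i,v_i-U_i)\big]-\frac1n\big(\cM(v_1+v_2),v_1+v_2\big)
\end{equation}
has a minimizer $(u_1^n,u_2^n)$ on $\cA_1^n\times\cA_2^n$. Subtracting a small quadratic form to produce growth is a classical device, cf.\ \cite{As}. We apply it to the sum $v_1+v_2$ so that both states get the same target.

We compare with $(U_1,U_2^n)$ and use (\ref{I1})--(\ref{app}). This shows that $a(u_i^n)$ and $n\int_{\Gamma_3}\xi(u_2^n)$ are bounded, and that
\[
\limsup\big(I_1^n(u_1^n)+I_2^n(u_2^n)\big)\le0.
\]
Any limit $u$ of $u_2^n$ in the sense of (C) has $\xi(u)=0$ and $u(x_0)=0$. Thus $u-U_2\in H$, and $e(u-U_2)=0$ by (\ref{D2}). It follows that $e(u_2^n-U_2)\to0$. Now (\ref{I1}), (\ref{I2}) and (C) give
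\begin{equation}\label{lim}
a(u_i^n-U_i)\to0,\qquad I^n(u_i^n)\to0,\qquad u_i^n\to U_i\ \ \mbox{uniformly on}\ \overline\Omega_r .
\end{equation}

\step{iv}{Quadratic growth.} We drop the index $n$ from $u_i^n$ and $\cA_i^n$, and set
\[
\phi=\phi_n+\frac1{n\omega}\,\cM(u_1+u_2),\qquad \Phi_i(w)=J_\phi(u_i+w)-J_\phi(u_i)-2(\mu_i,w).
\]
Varying one argument at a time in (\ref{joint}), we obtain
\begin{equation}\label{gr1}
\Phi_i(w)\ge\frac1n\,(\cM w,w)\qquad\forall\,w\in\cA_i-u_i .
\end{equation}
In particular, $a(u_i,v)=(\omega\phi+\mu_i,v)$ for all $v\in H(\Omega_r)$. That is, $Lu_i=\omega\phi+\mu_i$ in $\Omega_r$, with $u_i=b$ and $\Delta u_i=0$ on $\Gamma_0$. Elliptic regularity, applied repeatedly to both equations, shows that $u_1,u_2$ are smooth in $\Omega_r\cup\Gamma_0$. Hence $\phi\in C^\infty(\overline\Omega)$.

Let $w\in\cA_i-u_i$, and let $v$ be its $a$-orthogonal projection on $H(\Omega_r)$. On this space $a^{1/2}$ is equivalent to the $H^2$ norm. By (\ref{gr1}),
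\[
\Phi_i(w)=a(v)+\Phi_i(w-v)\ge a(v)+\frac1n\,\|w-v\|^2_{L^2(\Omega_{2r})}.
\]
Moreover, $L(w-v)=0$ in $\Omega_r$ and $w-v=\Delta(w-v)=0$ on $\Gamma_0$. So $\|w-v\|_{H^2(\Omega_{3r})}\le C\|w-v\|_{L^2(\Omega_{2r})}$, and there is $c>0$, depending on $n$, such that
\begin{equation}\label{gr2}
\Phi_i(w)\ge c\,\|w\|^2_{H^2(\Omega_{3r})}\qquad\forall\,w\in\cA_i-u_i .
\end{equation}

\step{v}{Equality of the costs.} By (\ref{app}) and (\ref{lim}), $J_\phi(u_1)-J_\phi(u_2)\to0$ as $n\to\infty$. Fix $\beta\in C_c^\infty(\{\mu_2>0\})$, independent of $n$, with $(\mu_2,\beta)\ne0$. We replace $(u_2,\mu_2)$ by $(u_2+s\beta,\mu_2+sL\beta)$ and keep $\phi$. This changes neither $\Phi_2$ nor the set $\cA_2-u_2$, and it adds $2s(\mu_2,\beta)+s^2a(\beta)$ to $J_\phi(u_2)$. The two costs therefore become equal for some $s=s_n\to0$. By (\ref{D1}) and (\ref{lim}) we can fix $n$ so large that, after this replacement,
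\[
\mu_2\ge0,\qquad u_1,u_2>0\ \mbox{on}\ \overline\Omega_r,\qquad u_1<u_2\ \mbox{on}\ Z_1,\qquad u_2<u_1\ \mbox{on}\ Z_2 .
\]

Let $\zeta_i\in C_c^\infty({\rm int}\,Z_i)$ satisfy $0\le\zeta_i\le1$ and $\zeta_i=1$ on the support of $\mu_i$. Put $\psi_0=\zeta_1u_1+\zeta_2u_2$. Then $u_1,u_2\ge\psi_0$. If $u\in\cA_i$ and $u\ge\psi_0$ on $Z_i$, then $(\mu_i,u-u_i)\ge0$, and so
\[
J_\phi(u)-J_\phi(u_i)\ge\Phi_i(u-u_i).
\]
Finally, we set
\[
O=\Omega_{3r}\setminus(Z_1\cup Z_2),\qquad \cB_i=\{u\in\cA_i:u\ge0\ \mbox{in}\ \Omega\setminus O\},
\]
and we replace $u_i$ by $u_i-\psi_0$ and $\phi$ by $\phi-L\psi_0/\omega$. Property a) is clear. Property b) holds because $\psi_0$ and $\mu_i$ vanish in $O$, and $u_1-u_2$ has opposite signs near $\partial Z_1$ and $\partial Z_2$. Property c) follows from Lemma \ref{l1}, (\ref{gr1}) and (\ref{gr2}). \hfill$\Box$

\section{Nonconvergence of optimal pairs}\label{s5}

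We now state and prove the main result of the paper.

\begin{Theorem}\label{t3}
Assume $(\ref{H0})$--$(\ref{H2})$ and $q(x_0)>0$ for some $x_0\in\Gamma_3$. Let $\lambda_n>0$, $\lambda_n\to0$. Then there exist a target in $C^\infty(\overline\Omega)$ and indices $n_1<n_2<\cdots$ with the following properties.

\smallskip
{\rm a)} Problem $\cQ$ has exactly two solutions, $(u',f')$ and $(u'',f'')$.

\smallskip
{\rm b)} For every choice of solutions $(u_n^*,f_n^*)$ of Problems $\cQ_{\lambda_n}$ one has, as $m\to\infty$,
\[
(u^*_{n_{2m-1}},f^*_{n_{2m-1}})\to(u',f'),\qquad (u^*_{n_{2m}},f^*_{n_{2m}})\to(u'',f'')\qquad\mbox{in}\ V\times L^2(\Omega).
\]
In particular, neither $\{u_n^*\}$ nor $\{f_n^*\}$ converges, even weakly.
\end{Theorem}

\noindent{\it Proof.} We start from the objects of Proposition \ref{p2}, with $\Gamma_0=\Gamma_2$, and write $|y|_O=\|y\|_{H^2(O)}$. Let $C_0$ satisfy $\|y\|_{C(\overline O)}\le C_0|y|_O$. Since $u_1-u_2$ changes sign, we can choose $\chi_i\in C_c^\infty(O)$, $0\le\chi_i\le1$, such that $u_i<u_{3-i}$ on the support of $\chi_i$ and $\chi_i=1$ on a ball $B_i(s_0)$. Here $s_0>0$ and
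\[
B_i(s)=\{x:|x-p_i|^2\le s\},\qquad0\le s\le s_0 .
\]
The proof has five steps.

\step{i}{Shifts of the boundary data.} Let $\sigma_i=\partial_\nu u_i$ and $\tau_i=\partial_\nu\Delta u_i$ on $\Gamma_2$. For any $\sigma,\tau\in C^\infty(\Gamma_2)$ there is a smooth $\beta$ with
\[
\beta=\Delta\beta=0,\qquad\partial_\nu\beta=\sigma,\qquad\partial_\nu\Delta\beta=\tau\qquad\mbox{on}\ \Gamma_2.
\]
After multiplication by a cutoff, $\beta$ is supported in a thin collar of $\Gamma_2$ and is uniformly small. We call {\it shift} the replacement of $(u_i,\phi)$ by $(u_i+\beta,\phi+L\beta/\omega)$. It adds $(\sigma,\tau)$ to both pairs $(\sigma_i,\tau_i)$. By Lemma \ref{l1}, it preserves the conclusions of Proposition \ref{p2}. It also leaves unchanged $u_1-u_2$ and the objects
\[
Y_i^\lambda=\lambda^{-1}(\cB_i-u_i),\qquad\Theta_i^\lambda(y)=\lambda^{-2}\big(J_\phi(u_i+\lambda y)-J^*\big)\quad(y\in Y_i^\lambda).
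\]
We have $\Theta_i^\lambda(0)=0$ and, for $y\in Y_i^\lambda$ and $v\in H(O)$,
\begin{equation}\label{Th}
\Theta_i^\lambda(y)\ge c|y|_O^2,\qquad\Theta_i^\lambda(y+v)=\Theta_i^\lambda(y)+2a(y,v)+a(v).
\end{equation}

\step{ii}{An expansion of the penalized cost.} For $g$ defined on $\Gamma_2$, consider the harmonic function equal to $g$ on $\Gamma_2$ and to $0$ on $\Gamma\setminus\Gamma_2$. Let $\Lambda g$ be its normal derivative on $\Gamma_2$. Let $Eg$ be its product with a fixed cutoff which equals $1$ near $\Gamma_2$ and is supported in $O\cup\Gamma_2$, away from the supports of $\chi_1,\chi_2$. Interior estimates give $a(Eg)\le C\|g\|^2_{L^2(\Gamma_2)}$.

The Dirichlet-to-Neumann operator $\Lambda$ is nonnegative, self-adjoint and elliptic of order one \cite{Ta}. Thus $R_\lambda=(I+\lambda\Lambda)^{-1}$ is a contraction of $L^2(\Gamma_2)$, and $\lambda R_\lambda:H^{1/2}(\Gamma_2)\to H^{3/2}(\Gamma_2)$ is bounded uniformly for $0<\lambda\le1$. By (\ref{H2}), the elements of $\cW_0$ and $\cW_\lambda$ are of class $H^2$ near $\Gamma_2$. For $u\in\cW_0$ we set
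\[
T_\lambda u=u-\lambda Eg,\qquad g=R_\lambda\partial_\nu u .
\]
On $\Gamma_2$ we have $T_\lambda u=b-\lambda g$ and $\partial_\nu T_\lambda u=g$, which is the heat transfer condition. Hence $T_\lambda$ is a bijection of $\cW_0$ onto $\cW_\lambda$, with inverse $u\mapsto u+\lambda E\partial_\nu u$.

Let $u=u_i+\lambda y$ with $y\in Y_i^\lambda$. Then
\[
g=\sigma_i+\lambda R_\lambda(\partial_\nu y-\Lambda\sigma_i).
\]
Green's formula and Proposition \ref{p2} b) give $a(u_i,Eg)-\omega(\phi,Eg)=-\delta\int_{\Gamma_2}\tau_ig$. Therefore
\[
J_\phi(T_\lambda u)=J_\phi(u)+2\delta\lambda\int_{\Gamma_2}\tau_ig-2\lambda^2a(y,Eg)+\lambda^2a(Eg).
\]
We introduce the notation
\[
\Psi_i=2\delta\int_{\Gamma_2}\sigma_i\tau_i,\qquad k_i=a(E\sigma_i)-2\delta\int_{\Gamma_2}\tau_i\Lambda\sigma_i,
\]
\[
F_i(y)=\delta\int_{\Gamma_2}\tau_i\,\partial_\nu y-a(y,E\sigma_i),\qquad\cG_i^\lambda(y)=\Theta_i^\lambda(y)+2F_i(y)+k_i ,
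\]
and note that $|F_i(y)|\le C|y|_O$. We insert the expression of $g$ and use $\|R_\lambda\tau_i-\tau_i\|_{L^2(\Gamma_2)}\le C\lambda$. For $0<\lambda\le1$ this gives
\begin{gather}
J_\phi\big(T_\lambda(u_i+\lambda y)\big)=J^*+\lambda\Psi_i+\lambda^2\cE_i^\lambda(y),\label{ex1}\\
|\cE_i^\lambda(y)-\cG_i^\lambda(y)|\le C\lambda\,(1+|y|_O^2),\label{ex2}
\end{gather}
where (\ref{ex1}) defines $\cE_i^\lambda$. Since $\|g\|_{H^{3/2}(\Gamma_2)}\le C(1+|y|_O)$, we also have
\begin{equation}\label{ex3}
\|T_\lambda(u_i+\lambda y)-u_i\|_{C(\overline O)}\le C\lambda\,(1+|y|_O).
\end{equation}

\step{iii}{Choice of the shift.} For $0\le s\le s_0$ let
\[
\kappa_i^\lambda(s)=\inf\{\cG_i^\lambda(y):y\in Y_i^\lambda,\ y\ge0\ \mbox{on}\ B_i(s)\}.
\]
This is the second order cost near $u_i$ when an obstacle touches $u_i$ on $B_i(s)$. We claim that, after a suitable shift, there are numbers $h_-<h_+$ such that
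\begin{equation}\label{cl}
\Psi_1=\Psi_2,\qquad\kappa_i^\lambda(0)\le h_-<h_+\le\kappa_i^\lambda(s_0)\qquad(i=1,2,\ \lambda>0).
\end{equation}

A first shift, by $-\frac12(\sigma_1+\sigma_2,\tau_1+\tau_2)$, gives $(\sigma_2,\tau_2)=-(\sigma_1,\tau_1)$ and hence $\Psi_1=\Psi_2$. Next, fix $p_3\in B_1(s_0)\setminus\{p_1\}$ and $p_4\in B_2(s_0)\setminus\{p_2\}$. The map
\[
C_c^\infty(O\cup\Gamma_2)\ni W\mapsto\big(LW,W(p_1),\dots,W(p_4)\big)\in L^2(O)\times\R^4
\]
has dense range, by the duality argument of Lax \cite{La} and Malgrange \cite{Ma}. Indeed, suppose that $(\varphi,\alpha)$ is orthogonal to the range, and extend $\varphi$ by zero to an exterior collar of $\Gamma_2$. In the enlarged connected set we have $L\varphi=-\sum\alpha_j\delta_{p_j}$. Analyticity away from the four points gives $\varphi=0$, and then $\alpha=0$.

A dense subspace meets a closed hyperplane through the origin in a dense subset of that hyperplane. We can therefore choose $W$ such that
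\begin{equation}\label{Wc}
(LW,u_1-u_2)=0,\qquad\|LW\|\le\frac c{8C_0},\qquad W(p_i)>0,\quad W(p_{i+2})<-1\quad(i=1,2).
\end{equation}
We perform a second shift, by $-t(W,\Delta W)|_{\Gamma_2}$, with $t>0$. The function $u_1-u_2$ is annihilated by $L$ in $O$, and it vanishes on $\Gamma_2$ together with its Laplacian. By Green's formula, the shift changes $\Psi_1-\Psi_2$ by
\[
-2\delta t\int_{\Gamma_2}\big(\Delta W(\sigma_1-\sigma_2)+W(\tau_1-\tau_2)\big)=2t\,(LW,u_1-u_2)=0 .
\]

Let $v=W-E(W|_{\Gamma_2})\in H(O)$, and let $F_i^0$ denote $F_i$ before the second shift. Since $y=0$ on $\Gamma_2$, we have $a(W,y)=(LW,y)+\delta\int_{\Gamma_2}\Delta W\,\partial_\nu y$. Hence
\[
F_i(y)=F_i^0(y)+t\,(LW,y)-t\,a(v,y).
\]
Together with (\ref{Th}), this gives
\begin{equation}\label{sq}
\cG_i^\lambda(y+tv)=\Theta_i^\lambda(y)+2F_i^0(y)+2t\,(LW,y)+P_i(t),
\end{equation}
where $P_i(t)=k_i+2tF_i^0(v)+2t^2(LW,v)-t^2a(v)$. The shifted constant $k_i$ is a polynomial of degree at most two in $t$, whose coefficient of $t^2$ does not depend on $i$. Thus $P_1(t)-P_2(t)=O(t)$ as $t\to\infty$.

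Since $v(p_i)>0$, the choice $y=0$ in (\ref{sq}) gives $\kappa_i^\lambda(0)\le P_i(t)$. If $y+tv\ge0$ on $B_i(s_0)$, then $y(p_{i+2})\ge t$, so $t\le C_0|y|_O$. By (\ref{Wc}) we then have $2t|(LW,y)|\le\frac c4|y|_O^2$. For large $t$ we also have $2|F_i^0(y)|\le\frac c4|y|_O^2$. Hence
\[
\kappa_i^\lambda(s_0)\ge P_i(t)+\frac{c\,t^2}{2C_0^2}.
\]
Fixing $t$ large enough, we obtain (\ref{cl}).

\step{iv}{Construction of the target.} Let $h^*=1+\max(k_1,k_2)$. Since $\kappa_i^\lambda\le\cG_i^\lambda(0)=k_i$, we have $h_+<h^*$. By (\ref{Th}) and (\ref{ex2}) there are $\lambda_*\in(0,\frac12]$ and $C_1$ such that, for $\lambda\le\lambda_*$,
\begin{equation}\label{bd}
\min\{\cG_i^\lambda(y),\cE_i^\lambda(y)\}\le h^*\quad\Longrightarrow\quad|y|_O\le C_1 .
\end{equation}
By (\ref{Th}), (\ref{ex2}) and (\ref{ex3}) there is $C_2$ such that, for $|y|_O\le C_1$, $\lambda\le\lambda_*$ and $0\le\varepsilon\le1$,
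\begin{equation}\label{C2}
\begin{gathered}
|\cG_i^\lambda(y+2\varepsilon\chi_i)-\cG_i^\lambda(y)|\le C_2\varepsilon,\qquad|\cE_i^\lambda(y)-\cG_i^\lambda(y)|\le C_2\lambda,\\
\|T_\lambda(u_i+\lambda y)-u_i\|_{C(\overline O)}\le C_2\lambda .
\end{gathered}
\end{equation}

The functions $y$ with $|y|_O\le C_1$ are equicontinuous on $\overline O$. If such a function is nonnegative on $B_i(s)$, then $y+2\varepsilon\chi_i\ge0$ on $B_i(s')$ whenever $s'-s$ is smaller than a number depending only on $\varepsilon$. It follows that the nondecreasing functions $\kappa_i^\lambda$, $\lambda\le\lambda_*$, are equicontinuous. They are also uniformly bounded. Along a subsequence of $\{\lambda_n\}$ they converge uniformly to continuous nondecreasing functions $\kappa_1,\kappa_2$, and by (\ref{cl}) both ranges contain $[h_-,h_+]$.

Choose numbers $h_+>h_1>h_2>\cdots>h_-$ and put $\varepsilon_m=(h_{2m-1}-h_{2m})/6$. Let $i(m)=1$ for odd $m$ and $i(m)=2$ for even $m$. We choose $s_{i,m}\in(0,s_0)$ with
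\[
\kappa_i(s_{i,m})=h_{2m}\quad\mbox{if}\ i=i(m),\qquad\kappa_i(s_{i,m})=h_{2m-1}\quad\mbox{if}\ i\ne i(m).
\]
Both sequences $\{s_{i,m}\}_m$ are strictly decreasing. We also choose $s_m'\in(s_{i(m),m},s_0)$ with $\kappa_{i(m)}(s_m')<h_{2m}+\varepsilon_m$.

Let $c_*>0$ be a lower bound for $u_1,u_2$ on $\overline O$ and for $|u_1-u_2|$ on the supports of $\chi_1,\chi_2$. Let $\vartheta(s)=e^{-1/s}$ for $s>0$ and $\vartheta(s)=0$ otherwise. From the above subsequence we select, one after another, numbers $\ell_m=\lambda_{n_m}\le\lambda_*$, with $n_m$ increasing, so small that $\ell_{m+1}\le\ell_m^4$ and
\begin{equation}\label{ell}
\max_i\|\kappa_i^{\ell_m}-\kappa_i\|_\infty<\varepsilon_m,\qquad
C_2\ell_m<\min\big\{\varepsilon_m,\ c_*,\ \sqrt{\ell_m}\,\vartheta(s_m'-s_{i(m),m})\big\}.
\end{equation}
Then we define
\[
g_i(x)=\sum_{m\ge1}\sqrt{\ell_m}\ \vartheta\big(|x-p_i|^2-s_{i,m}\big),\qquad\psi=\chi_1(u_1-g_1)+\chi_2(u_2-g_2).
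\]
The series converges with all its derivatives, so $\psi\in C_c^\infty(O)$. The construction gives
\begin{gather}
g_i\le2\ell_m^2\ \ \mbox{on}\ B_i(s_{i,m}),\qquad g_{i(m)}>C_2\ell_m\ \ \mbox{outside}\ B_{i(m)}(s_m'),\label{g1}\\
u_i-\psi=g_i\ \ \mbox{on}\ B_i(s_0),\qquad u_i-\psi\ge\min(c_*,g_i)\ge0\ \ \mbox{on}\ \overline O.\label{g2}
\end{gather}
The target in the statement of the theorem is $\phi-L\psi/\omega\in C^\infty(\overline\Omega)$.

\step{v}{Alternation of the optimal pairs.} By Lemma \ref{l1}, we must study the minimizers of $J_\phi$ on $\{u\in\cW_\lambda:u\ge\psi\}$. For $\lambda=0$ this set is contained in $\cB_1\cup\cB_2$ and contains $u_1,u_2$. Proposition \ref{p2} c) gives part a), with $u'=u_1-\psi$ and $u''=u_2-\psi$.

Now let $\lambda=\ell_m$ and $i=i(m)$. By (\ref{ell}) there is $y\in Y_i^\lambda$ with $y\ge0$ on $B_i(s_m')$ and $\cG_i^\lambda(y)<h_{2m}+2\varepsilon_m$. By (\ref{bd}), $|y|_O\le C_1$. We check that $u=T_\lambda(u_i+\lambda y)$ satisfies $u\ge\psi$. Outside $O$ we have $u\ge0=\psi$. On $B_i(s_m')$ we have $u\ge u_i\ge\psi$. In the rest of $O$, (\ref{C2})--(\ref{g2}) give $u\ge u_i-C_2\lambda\ge\psi$. Thus $u$ is admissible, and
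\[
\cE_i^\lambda(y)<h_{2m}+3\varepsilon_m.
\]

Let $\bar u$ be any minimizer. Since $T_\lambda$ is a bijection which does not modify functions outside $O$, we have $\bar u=T_\lambda(u_j+\lambda\bar y)$ for some $j\in\{1,2\}$ and $\bar y\in Y_j^\lambda$. From (\ref{ex1}) and $\Psi_1=\Psi_2$ we get
\begin{equation}\label{up}
\cE_j^\lambda(\bar y)<h_{2m}+3\varepsilon_m,
\end{equation}
and so $|\bar y|_O\le C_1$. The constraint $\bar u\ge\psi$, (\ref{g1}) and (\ref{g2}) give $\bar y+2\lambda\chi_j\ge0$ on $B_j(s_{j,m})$. If $j\ne i(m)$, then (\ref{C2}) and (\ref{ell}) imply
\[
\cE_j^\lambda(\bar y)\ge\kappa_j^\lambda(s_{j,m})-2C_2\lambda>h_{2m-1}-3\varepsilon_m=h_{2m}+3\varepsilon_m,
\]
which contradicts (\ref{up}). Hence $j=i(m)$, and every optimal state of $\cQ_{\ell_m}$ satisfies
\[
\|u^*_{n_m}-(u_{i(m)}-\psi)\|_{C(\overline O)}\le C_2\ell_m .
\]
By Theorem \ref{t0} and the remark after it, every subsequence of the optimal pairs has a further subsequence which converges strongly to one of the two solutions of $\cQ$. Their states differ in $O$, so the last estimate identifies the limit. This proves part b). \hfill$\Box$

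\medskip
Theorems \ref{t1}, \ref{t2} and \ref{t3} together give the following characterization.

\begin{Corollary}
Assume $(\ref{H0})$--$(\ref{H2})$ and let $\lambda_n>0$, $\lambda_n\to0$. The following statements are equivalent.

\smallskip
{\rm a)} $q\le0$ on $\Gamma_3$.

{\rm b)} Problem $\cQ$ has a unique solution for every target in $L^2(\Omega)$.

{\rm c)} For every target in $L^2(\Omega)$, every sequence of solutions of $\cQ_{\lambda_n}$ converges in $V\times L^2(\Omega)$.

{\rm d)} For every target in $C^\infty(\overline\Omega)$, some sequence of optimal controls of $\cQ_{\lambda_n}$ converges weakly in $L^2(\Omega)$.

\smallskip\noindent
The equivalence of {\rm a)} and {\rm b)} does not require $(\ref{H2})$.
\end{Corollary}

In particular, the subsequence in the abstract result \cite[Theorem 6]{ST} cannot be removed, even when the operators are affine, the nondifferentiable term is absent and the cost is not perturbed.

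Two limitations should be noted. First, the targets in Theorem \ref{t3} are exceptional. The optimal value of $J_\phi$ is a continuous concave function of $\phi$, and the optimal state is unique wherever this function is G\^ateaux differentiable. By Mazur's theorem this happens on a dense $G_\delta$ subset of $L^2(\Omega)$. Second, the expansion (\ref{ex1})--(\ref{ex2}) relies on (\ref{H2}), and we make no claim of nonconvergence when $\Gamma_2$ touches the rest of the boundary.

\medskip
We conclude with the physical interpretation of the results.

\medskip
i) If heat is only supplied through $\Gamma_3$, the prescribed flux is always achieved. The control problem is then equivalent to a convex one. For a large heat transfer coefficient, the optimal source is close to the optimal source for a prescribed temperature on $\Gamma_2$.

\medskip
ii) If heat is extracted through some portion of $\Gamma_3$, however small, the temperature may reach its lower bound there. The flux actually extracted is then $q-\xi$, and the process has two competing regimes. Under assumptions (\ref{H1}) and (\ref{H2}) there is a smooth desired temperature for which the cheaper regime changes infinitely many times as the heat transfer coefficient increases. The optimal source then has no limit, although the temperature produced by each fixed source converges.

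\end{document}
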